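# Which p-Conductances Learn from Few Labels? A Sharp Window around p = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study for which exponents $p$ the $p$-conductance program recovers the classes of a graph from a few labels. Suppose that each class has spectral gap at least $\lambda$ and that the cut between classes is sparse. For $|p-2|\le\sqrt{\lambda/8}$, we prove that one random label per class suffices on every such graph. The guarantee tolerates partial labels and, for two classes, adversarial corruption of any fraction of the labels below one half. This window has the optimal order. For every $p\in(1,\infty)$ other than $2$, we construct two bounded-degree expanders, joined by a cut of weight at most $n^{1-c}$, on which correct labels lead the method to misclassify almost every vertex. For $p\le3$, their spectral gap is at least a constant times $(p-2)^2$. The same graphs defeat $p$-Laplace learning. Finally, diffusing the labels for a time of order $\log n$ restores recovery for every $p\in(1,\infty)$, and this order is necessary.

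## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole dataset using a similarity graph. Harmonic extension (Zhu et al., 2003) degenerates when labels are scarce (Nadler et al., 2009), and two remedies have been studied extensively. One replaces the quadratic energy by a $p$-energy (El Alaoui et al., 2016; Slepčev & Thorpe, 2019). The other, Poisson learning, treats labels as sources and sinks (Calder et al., 2020).

The *$p$-conductance* program (Anonymous; Robertson et al., 2025) combines both remedies. It represents classes by probability measures and separates them with a potential of least $p$-energy. Among the exponents tested, $p=2$ is best in nearly every experiment with few labels. Anonymous asks for a theoretical explanation of the method's apparent robustness to scarce, noisy and partial labels.

Existing theory does not answer this question. Continuum limits, such as that of Bungert et al. (2024) for Poisson learning, identify the limiting potential without deciding whether it classifies correctly. Recovery theorems are known for quadratic regularizers on nearly disconnected graphs (Hoffmann et al., 2020) and on block models (Avrachenkov & Dreveton, 2020). The closest precedent for our positive results is the analysis of PageRank from a random seed in a well-connected cluster (Andersen et al., 2006; Zhu et al., 2013), which relies on linearity. Nonlinear energies improve local Cheeger bounds (Fountoulakis et al., 2020; Liu & Gleich, 2020), but the bound of Fountoulakis et al., for example, degrades in inverse proportion to the fraction of the cluster that is seeded.

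We show that robustness at low label rates depends sharply on the exponent. For $p=2$, the current leaving a random label spreads like a stationary random walk, so it seldom meets a sparse cut. For $p\ne2$, the current can acquire a drift of order $|p-2|$, even though the graph is undirected. This drift can push the current through a funnel that narrows at a comparable rate. Such a funnel has spectral gap of order $(p-2)^2$, and we prove that this is the critical scale.

### 1.1 Our contributions

**Recovery.** Theorem 3.2 bounds the number of misclassified vertices by a multiple of the cut weight whenever $|p-2|\le\sqrt{\lambda/8}$. It assumes no model for the graph, and allows the labels to be corrupted after their locations are known.

**Reversal.** Theorem 4.2 shows that every $p\ne2$ can interchange two well-separated classes. The accuracy tends to zero although all labels are correct. On the same graphs, the accuracy for $p=2$ tends to one. To our knowledge, neither this phenomenon nor the scale $|p-2|\asymp\sqrt\lambda$ was known.

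**Diffusion.** Theorem 3.3 shows that heat-kernel preprocessing for time $2\lambda^{-1}\log n$ makes every exponent succeed. Theorem 4.2 shows that a small multiple of $\log n$ is not enough.

**Tools from earlier work.** We use the truncation method for equations with measure data (Boccardo & Gallouët, 1989), the extrapolation of Poincaré inequalities (Matoušek, 1997), and standard properties of random regular graphs. That nonlinearity can break reciprocity is familiar in physics; see Coulais et al. (2017).

**Organization.** Section 2 sets up the problem. Sections 3 and 4 state the positive and negative results, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

Let $G=(V,E,w)$ be a connected weighted graph with $n$ vertices and Laplacian $L$. We scale the weights so that $\sum_yw_{xy}\le1$ for all $x$. Fix $1<p<\infty$, and write $r=p-1$ and $\psi(s)=|s|^r\operatorname{sgn}s$. Set

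$$\mathcal E_p(f)=\sum_{\{x,y\}\in E}w_{xy}|f(x)-f(y)|^p,\qquad L_pu(x)=\sum_yw_{xy}\psi(u(x)-u(y)).$$

For probability measures $\mu\ne\nu$ on $V$, the $p$-conductance program is

$$\mathcal C_p(\mu,\nu)=\min\{\mathcal E_p(\varphi)^{1/p}:\ \varphi^\top(\mu-\nu)=1\}.$$

Up to an additive constant, its minimizer is unique and is a positive multiple of the solution of

$$L_pu=b,\qquad b=\mu-\nu.\tag{1}$$

We call $J(x,y)=w_{xy}\psi(u(x)-u(y))$ the *current* from $x$ to $y$. For every $f:V\to\mathbb R$,

$$\langle f,b\rangle=\sum_{\{x,y\}\in E}J(x,y)\,(f(x)-f(y)).\tag{2}$$

### 2.2 The Recovery Problem

**Classes.** The vertices are partitioned into classes $A_1,\dots,A_k$, where $k\ge2$. We assume that the Laplacian of each induced graph $G[A_i]$ has second smallest eigenvalue at least $\lambda\in(0,1]$. An edge between different classes is a *cut edge*. We write $\kappa$ for the total weight of the cut edges and put $\varepsilon=\kappa/\min_i|A_i|$.

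**Labels.** We sample $\ell\ge1$ sites uniformly from each class, with or without replacement. Let $\sigma$ be the sum of the $k$ empirical measures. A family of one-vs-all probability measures $(\mu_j,\nu_j)_{j\le k}$ is *$\gamma$-informative*, for $\gamma>0$, if

$$\mu_j,\nu_j\le2\sigma\quad\text{and}\quad\nu_j(A_i)-\mu_j(A_i)\ge\gamma\qquad\text{for all }i\ne j.$$

For example, let an adversary see the sites and give each one a probability vector of labels. Suppose that within each class the average weight on wrong labels is at most $\rho<1/2$. Let $\mu_j$ be the normalized weight of label $j$, and let $\nu_j$ be the average of the other $\mu_i$. Then $\mu_j\le2\sigma$, and $\mu_j(A_i)\le\rho$ for $i\ne j$. So we may take $\gamma=\frac1{k-1}-2\rho$ whenever this is positive. For $k=2$, this covers every $\rho<1/2$.

**Decoding.** Let $\varphi_j$ minimize $\mathcal C_p(\mu_j,\nu_j)$. Following Anonymous, the *class-size decoder* maximizes $\sum_x\varphi_{c(x)}(x)$ over all $c:V\to[k]$ with $|c^{-1}(j)|=|A_j|$ for each $j$. With *diffusion time* $t$, both measures are first multiplied by $e^{-tL}$.

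## 3 Recovery guarantees for the p-conductance program

We first state the main dichotomy in its simplest form.

**Theorem 3.1** (The window of exponents (Informal statement)). *Consider two classes with spectral gap at least $\lambda$ and with $\varepsilon$ polynomially small in $n$. Use one random label per class and the class-size decoder. If $|p-2|\le\sqrt{\lambda/8}$, the accuracy tends to one on all such graphs. If $1<p\le3$ and $|p-2|\ge C\sqrt\lambda$, for an absolute constant $C$, the accuracy tends to zero on some such graphs.*

The full statements are Theorems 3.2 and 4.2, together with Lemma 4.1.

### 3.1 Exponents near two

**Theorem 3.2** (Robust recovery). *There is an absolute constant $C$ with the following property. Let $|p-2|\le\sqrt{\lambda/8}$, $\gamma>0$ and $\ell\ge1$. With probability at least*

$$1-\frac{Ck\,(\varepsilon+|p-2|\sqrt\varepsilon)\log n}{\lambda\gamma^2}$$

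*over the sites, simultaneously for all $\gamma$-informative families, the class-size decoder misclassifies at most $Ck^2\kappa/(\lambda\gamma)$ vertices.*

The proof is in Appendix A. For fixed $k,\lambda,\gamma$, recovery therefore holds if $\varepsilon=o(1/\log n)$ when $p=2$, and if $\varepsilon=o(1/\log^2n)$ throughout the window. The proof is unaffected by positive rescaling of the individual $\varphi_j$. With correct labels, it thus also covers Poisson learning followed by the class-size decoder.

The nonlinear potential cannot be averaged over the labeled sites by superposition. We instead construct one barrier function, independent of the labels, that controls how much current any label can lose across the cut.

### 3.2 Diffusion and recovery for general p

**Theorem 3.3** (Recovery after diffusion). *Let $1<p<\infty$. There are $c,C>0$, depending only on $p,k,\lambda,\gamma$, with the following property. Suppose that $\varepsilon\le c$ and that the diffusion time satisfies $t\ge2\lambda^{-1}\log n$. With probability at least $1-C(\varepsilon t+1/n)$, simultaneously for all $\gamma$-informative families, the class-size decoder misclassifies at most $C\kappa$ vertices.*

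The proof is in Appendix A.

## 4 Reversal of the classes for p ≠ 2

### 4.1 A nonreciprocal cell

A *cell* consists of two vertices, a *tail* and a *head*, joined by an edge of weight $1$. Connect the tail and the head to potential zero with weights $1$ and $2$, respectively. A unit current entering at the tail produces $u^r=s_+$ at the head. A unit current entering at the head produces $u^r=s_-$ at the tail. Here

$$s_+=\frac1{2+(1+2^{1/r})^r},\qquad s_-=\frac1{1+2^{r+1}}.$$

For $p=2$, both equal $1/5$, as symmetry of the Green's function requires. In general their difference creates a drift

$$\omega=\omega(p)=\frac{2(s_+-s_-)}{3-2s_+-s_-}.$$

**Lemma 4.1.** *We have $|\omega(p)|<1/3$, and $\omega(p)\ne0$ for $p\ne2$. For an absolute constant $c>0$, we have $|\omega(p)|\ge c|p-2|$ whenever $1<p\le3$.*

### 4.2 The reversal theorem

**Theorem 4.2** (Reversal). *There is an absolute constant $c_0>0$ with the following property. For each $p\in(1,\infty)\setminus\{2\}$, there are $c_p>0$ and arbitrarily large graphs with two classes $A,B$ of equal size such that:*

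1. *The degrees and the reciprocals of the edge weights are bounded in terms of $p$. One may take $\lambda=c_0\,\omega(p)^2$, and $\varepsilon\le n^{-c_p}$.*
2. *There are sets $A^*\subset A$ and $B^*\subset B$, together missing at most $n^{1-c_p}$ vertices, for which the following holds. Let $\mu_0,\nu_0$ be probability measures supported on at most $n^{c_p}$ vertices of $A^*,B^*$, respectively. Let $0\le t\le c_p\log n$, and let $L_pu=e^{-tL}(\mu_0-\nu_0)$. Then there is a threshold $s$ such that, with at most $n^{1-c_p}$ exceptions,*
$$u<s\ \text{ on }A,\qquad u>s\ \text{ on }B.$$

Lemma 4.1 and Theorem 4.2 are proved in Appendix B.

The class-size decoder assigns the $n/2$ largest values of $u$ to $A$, so its accuracy is $O(n^{-c_p})$. Any rule assigning a superlevel set of $u$ to $A$ has accuracy at most $1/2+o(1)$. The hypotheses on $\mu_0,\nu_0$ hold with high probability for $\ell\le n^{c_p/2}$ random correct labels per class.

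The graphs are rings of cells with two narrow necks. The drift carries a concentrated unit current from the positive labels through one neck into $B$. Symmetrically, the negative labels draw a concentrated unit current out of $A$ through the other neck. The net current from $A$ to $B$ is only one, so a diffuse unit current must flow back. This forces the typical potential in $B$ above that in $A$.

*Remark 4.3* ($p$-Laplace learning). Minimize $\mathcal E_p(u)$ with $u=1$ on at most $n^{c_p}$ labels in $A^*$ and $u=0$ on at most $n^{c_p}$ labels in $B^*$. Then $0\le u\le1$. Hence $L_pu$ is nonnegative on the first set, nonpositive on the second, and zero elsewhere. A positive multiple of $u$ therefore satisfies the hypotheses of Theorem 4.2 with $t=0$.

## 5 Future directions

1. Theorem 4.2 is a worst-case result. How large is the drift on nearest-neighbor graphs of high-dimensional data?
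2. We determine the window only up to constants, and only on bounded ranges of $p$. Is there a critical constant for $|p-2|/\sqrt\lambda$ as $\lambda\to0$?

## Broader Impact Statement

This work is theoretical. It identifies a way in which a classifier can fail even though all its labels are correct.

## References

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

Anonymous. Graph-based semi-supervised learning via p-conductances. Manuscript under review.

K. Avrachenkov and M. Dreveton. Almost exact recovery in noisy semi-supervised learning. arXiv:2007.14717, 2020.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87, 1989.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1, 1980.

L. Bungert, J. Calder, M. Mihailescu, K. Houssou, and A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.

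J. Calder, B. Cook, M. Thorpe, and D. Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. *ICML*, 2020.

C. Coulais, D. Sounas, and A. Alù. Static non-reciprocity in mechanical metamaterials. *Nature*, 542, 2017.

A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, and M. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.

K. Fountoulakis, D. Wang, and S. Yang. p-Norm flow diffusion for local graph clustering. *ICML*, 2020.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195, 2008.

F. Hoffmann, B. Hosseini, Z. Ren, and A. Stuart. Consistency of semi-supervised learning algorithms on graphs: Probit and one-hot methods. *JMLR*, 21, 2020.

M. Liu and D. Gleich. Strongly local p-norm-cut algorithms for semi-supervised learning and local graph clustering. *NeurIPS*, 2020.

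J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 1997.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NIPS*, 2009.

S. Robertson, C. Holtz, Z. Wan, G. Mishne, and A. Cloninger. Robust graph-based semi-supervised learning via p-conductances. arXiv:2502.08873, 2025.

D. Slepčev and M. Thorpe. Analysis of p-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.*, 51, 2019.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

Z. A. Zhu, S. Lattanzi, and V. Mirrokni. A local algorithm for finding well-connected clusters. *ICML*, 2013.

## A Proofs from Section 3

Let $u$ solve (1), and let $m_i$ be a median of $u$ on $A_i$. Write $E^\circ$ for the set of edges inside classes, $L^\circ$ for their Laplacian, and $\partial(x)$ for the weight of the cut edges at $x$. Put $\delta=|p-2|$, and

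$$\Lambda=2/\lambda\quad(p\le2),\qquad\Lambda=\big(p^2/(2\lambda)\big)^{p/2}\quad(p>2).$$

If $\delta\le\sqrt{\lambda/8}$, then $3^r\le5$. In that case also $\Lambda\le5/\lambda$, because $(p^2/2)^{p/2}\le4$ and $\lambda^{-\delta/2}\le5/4$.

**Lemma A.1** (Concentration about the medians). *If $\tilde u$ is $u$ clipped to an interval of length $s>0$, then $\mathcal E_p(\tilde u)\le s$. If $U$ is a union of classes whose medians are at most $\theta$, then*

$$\sum_{x\in U}\min\{(u(x)-\theta)_+,s\}^p\le\Lambda s,\qquad|\{x\in U:u(x)\ge\theta+s\}|\le\Lambda s^{-r}.$$

*The same statements hold for $-u$.*

*Proof.* By (2), $\mathcal E_p(\tilde u)\le\langle\tilde u,b\rangle\le s$.

Let $f\ge0$ be defined on one class and vanish on at least half of it. With energies computed inside that class, the spectral gap gives $\|f\|_p^p\le(2/\lambda)\mathcal E_2(f^{p/2})$. For $p\le2$, we have $\mathcal E_2(f^{p/2})\le\mathcal E_p(f)$. For $p>2$, the mean value theorem and Hölder's inequality give

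$$\mathcal E_2(f^{p/2})\le(p/2)^2\,\mathcal E_p(f)^{2/p}\|f\|_p^{p-2}.$$

In both cases $\|f\|_p^p\le\Lambda\mathcal E_p(f)$. Apply this to $f=\min\{(u-\theta)_+,s\}$ and sum over the classes in $U$. The counting bound follows. □

Fix a class $A_i$. Set $\theta=\max_lm_l$ and $g_i=\theta-m_i$. Define

$$a=(u-\theta)_+\ \text{ off }A_i,\qquad a=(m_i-u)_+\ \text{ on }A_i,\qquad v=a^r.$$

By Lemma A.1, the $j$-th largest value of $v$ is at most $2\Lambda/j$. Hence

$$\sum_xv(x)\le2\Lambda(1+\log n).\tag{3}$$

**Lemma A.2** (Separation of the medians). *For every $h:V\to[0,1]$,*

$$\begin{aligned}-b(A_i)\le{}&3^r\kappa g_i^r+\langle h,|b|\rangle+3^r\sum_x\partial(x)(1-h(x))v(x)\\&-\sum_{\{x,y\}\in E^\circ}w_{xy}\psi(a(x)-a(y))(h(x)-h(y)).\end{aligned}\tag{4}$$

*Proof.* Let $\tilde h=h\mathbf 1_{\{a>0\}}$. Use (2) with $f=\tilde h$ on $A_i$ and $f=1-\tilde h$ elsewhere. The left side is at least $-b(A_i)-\langle h,|b|\rangle$.

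Consider an edge with both ends in $A_i$, or both ends outside it, ordered so that $a(x)\ge a(y)$. Its contribution to (2) is

$$-w_{xy}|u(x)-u(y)|^r(\tilde h(x)-\tilde h(y))\le-w_{xy}\psi(a(x)-a(y))(h(x)-h(y)).$$

Equality holds unless $a(x)>0=a(y)$. In that case the inequality follows from $|u(x)-u(y)|\ge a(x)$ and $h\ge0$. If the edge is a cut edge, we bound the right side further by $w_{xy}v(x)(1-h(x))$.

Now let $x\notin A_i$ and $y\in A_i$. The contribution is $J(x,y)(1-\tilde h(x)-\tilde h(y))$. If $u(x)<u(y)$, then $a(x)$ and $a(y)$ are not both positive, so the contribution is nonpositive. Otherwise $0\le u(x)-u(y)\le a(x)+g_i+a(y)$, and the contribution is at most

$$3^rw_{xy}\big[v(x)(1-h(x))+g_i^r+v(y)(1-h(y))\big].$$

Summing proves (4). □

Write $|\nabla h|(x)=\sum_{y:\{x,y\}\in E^\circ}w_{xy}|h(x)-h(y)|$.

**Lemma A.3** (Barrier). *Let $\delta\le\sqrt{\lambda/8}$ and $\zeta>0$. There is $h:V\to[0,1]$ with*

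$$\zeta h+L^\circ h-\delta|\nabla h|=5\,\partial\cdot(1-h).\tag{5}$$

*Its average on each class is at most $5(\varepsilon+\delta\sqrt\varepsilon)/\zeta$.*

*Proof.* Let $\mathcal R(h)$ be the left side of (5) minus the right side. The map $h\mapsto h-\mathcal R(h)/(\zeta+7)$ is continuous and order preserving. It sends $0$ to a nonnegative function and $1$ to a function at most $1$. By Brouwer's theorem, it has a fixed point in $[0,1]^V$.

Fix a class $A_l$. Let $\bar h$ and $\mathcal E$ be the average and the quadratic energy of $h$ there. On this class, $\sum_x|\nabla h|(x)^2\le2\mathcal E$ and $\|h-\bar h\|_2^2\le\mathcal E/\lambda$. Multiplying (5) by $h-\bar h$ and summing gives

$$\mathcal E\le5\kappa+\delta\sqrt{2/\lambda}\;\mathcal E\le5\kappa+\mathcal E/2.$$

So $\mathcal E\le10\kappa$. Summing (5) itself now gives $\zeta\bar h|A_l|\le5\kappa+\delta\sqrt{20\kappa|A_l|}$. □

**Lemma A.4** (Decoding). *Suppose that for each $j$, the solution $u_j$ of the $j$-th one-vs-all equation satisfies $3^r\kappa g_i^r\ge\gamma/2$ for all $i\ne j$. Then the class-size decoder makes at most $4\cdot6^r\Lambda k^2\kappa/\gamma$ errors.*

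*Proof.* Define $g>0$ by $3^r\kappa g^r=\gamma/2$. The largest median of $u_j$ must be its median on $A_j$, and all the others are smaller by at least $g$. Let $t_j$ be this largest median minus $g/2$.

Call $x$ *exceptional* if, for some $j$, either $x\in A_j$ and $u_j(x)\le t_j$, or $x\notin A_j$ and $u_j(x)\ge t_j$. By Lemma A.1, there are at most $2k\Lambda(g/2)^{-r}$ exceptional vertices.

Represent each misclassified vertex by an arc from its true class to its assigned class. Since class sizes are preserved, these arcs decompose into simple directed cycles of length at most $k$. Suppose a cycle contains no exceptional vertex. For each class $j$ on it, correcting the cycle replaces a vertex with $u_j<t_j$ by one with $u_j>t_j$. This increases the decoder's objective, which is impossible. So each cycle contains an exceptional vertex. □

*Proof of Theorem 3.2.* For $0\le s\le1$, the number $s^r+(1-s)^r$ lies between $1$ and $2^{1-r}$. Since $|2^{1-r}-1|\le\delta$, it follows that

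$$\big|\psi(a(x)-a(y))-(v(x)-v(y))\big|\le\delta\max\{v(x),v(y)\}.$$

Take $h$ from Lemma A.3 with $\zeta=\gamma/(8\Lambda(1+\log n))$. By (3) and (5), the last two terms of (4) sum to at most

$$\big\langle v,\ 5\,\partial\cdot(1-h)-L^\circ h+\delta|\nabla h|\big\rangle=\zeta\langle v,h\rangle\le\gamma/4.$$

The function $h$ does not depend on the sites, so $\mathbb E\langle h,\sigma\rangle\le5k(\varepsilon+\delta\sqrt\varepsilon)/\zeta$. By Markov's inequality, $2\langle h,\sigma\rangle\le\gamma/4$ with the stated probability.

On this event, take any $\gamma$-informative family and let $b=\mu_j-\nu_j$. Then $|b|\le2\sigma$, and $-b(A_i)\ge\gamma$ for $i\ne j$. Thus (4) gives $3^r\kappa g_i^r\ge\gamma/2$, and Lemma A.4 applies. □

*Proof of Theorem 3.3.* Let $\pi_l$ be the uniform measure on $A_l$. For $x\in A_l$, set $\eta(x)=\|e^{-tL}\mathbf 1_x-\pi_l\|_1$. The spectral gap gives $\|e^{-tL^\circ}\mathbf 1_x-\pi_l\|_1\le\sqrt n\,e^{-\lambda t}\le1/n$. Duhamel's formula gives

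$$\|(e^{-tL}-e^{-tL^\circ})\mathbf 1_x\|_1\le2\int_0^t\langle\partial,e^{-sL^\circ}\mathbf 1_x\rangle\,ds.$$

Since $e^{-sL^\circ}\pi_l=\pi_l$, the average of $\eta$ on each class is at most $2\varepsilon t+1/n$. So $2\langle\eta,\sigma\rangle\le\gamma/8$ with the stated probability.

On this event, $b=e^{-tL}(\mu_j-\nu_j)$ is within $\gamma/8$ in $\ell^1$ of $\sum_l(\mu_j-\nu_j)(A_l)\,\pi_l$. In particular, $-b(A_i)\ge7\gamma/8$ for $i\ne j$.

Apply (4) with $h=\min\{a/s,1\}$, where $s^r=\gamma/(16\cdot3^r\kappa)$. The last term is nonpositive, and the third is at most $2\cdot3^r\kappa s^r=\gamma/8$. Lemma A.1 gives $\|h\|_p^p\le2\Lambda s^{-r}$. Hence each class average of $h$ is at most $(32\cdot3^r\Lambda\varepsilon/\gamma)^{1/p}$, which is at most $\gamma/16$ if $c$ is small. It follows that $\langle h,|b|\rangle\le\gamma/4$. Again $3^r\kappa g_i^r\ge\gamma/2$, and Lemma A.4 applies. □

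## B Proofs from Section 4

*Proof of Lemma 4.1.* Since $s_+\le1/4$ and $s_-\le1/3$, we have $|\omega|<1/3$. Write $\|(x,y)\|=(x^{1/r}+y^{1/r})^r$. Then

$$s_-^{-1}-s_+^{-1}=\|(2,2)\|-\|(1,0)\|-\|(1,2)\|.$$

This is nonzero for $r\ne1$, by the strict Minkowski inequality or its reverse. Its derivative at $r=1$ is $\log(64/27)\ne0$. Finally, $\omega\to-1/13$ as $p\downarrow1$. The lower bound follows by compactness. □

### B.1 Construction

Fix $p\ne2$. We choose the parameters in the following order.

- Put $M=\lceil C_1/|\omega|\rceil$ and $\alpha=1/M$, where $C_1\ge400$ is a large absolute constant.
- Let $D$ be a large multiple of $M(M+1)$, depending only on $p$.
- Let $H\to\infty$, and let $N$ be the least multiple of $M^H$ with $N\ge D^{2H/|\omega|}$.

Then $D^{6H}\le N\le2D^{2H/|\omega|}$. We write $o_D(1)$ for a quantity tending to zero as $D\to\infty$, uniformly in $H$. We write $o(1)$ for a quantity tending to zero as $H\to\infty$. Both are uniform in the labels and in $t$.

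The graph has layers $i\in\mathbb Z/4H\mathbb Z$. Layer $i$ consists of

$$N_i=N(1+\alpha)^{H-\operatorname{dist}(i,\,2H\mathbb Z)}$$

cells. All other edges have weight $1/D$ and are called *light*. They are of two kinds.

- The heads of layer $i$ carry a $D$-regular graph.
- The heads of layer $i$ and the tails of layer $i+1$ carry a bipartite multigraph. In it, each tail has degree $D$ and each head has degree $DN_{i+1}/N_i$.

An *arc* $z\to y$ is an orientation of a light edge, with parallel edges counted separately. The total light weight $d_x$ at $x$ equals $1$ at a tail and $2+O(\alpha)$ at a head. Weighted degrees are at most $4$. We divide the weights by $4$ only at the end, which changes $u,t,\lambda,\varepsilon$ and the bounds of Lemma A.1 by constant factors.

Let $A$ consist of the layers $-H<i\le H$, and let $B$ be the rest. Then $|A|=|B|$ and $\kappa=2(1+\alpha)N$. With constants depending on $p$, we have $n\asymp N(1+\alpha)^H$ and $\log n\asymp H$. So $\varepsilon$ and $N/n$ are polynomially small in $n$.

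Let $U_i$ be the vertex set of layers $i-1,i,i+1$. For a set $S$ and a cell $K$, let $\operatorname{arc}(S,K)$ count the arcs from $S$ to $K$.

**Lemma B.1.** *The light edges can be chosen so that both classes have spectral gap at least $c\alpha^2$, with $c$ absolute, and so that for some $c_D>0$,*

$$\sum_{K\text{ in layer }i}(\operatorname{arc}(S,K)-1)_+\le6|S|\qquad\text{for all }i\text{ and all }S\subset U_i\text{ with }|S|\le c_DN.\tag{6}$$

*Proof.* Generate each constituent graph by an independent uniform pairing of half-edges. Fix $i$ and $S$ with $|S|=s$. Reveal, one at a time, the partners of the at most $3Ds$ half-edges at $S$ that lead into layer $i$. A *collision* occurs if the partner lies in a cell that meets $S$ or has already been reached. The sum in (6) is at most twice the number of collisions.

For small $c_D$, each step is a collision with conditional probability at most $CDs/N_i$. Since $|U_i|\le10N_i$, the probability that (6) fails for this $i$ is at most

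$$\sum_{1\le s\le c_DN}\Big(\frac{10eN_i}s\Big)^s\,2^{3Ds}\Big(\frac{CDs}{N_i}\Big)^{3s}=O_D(N^{-2}).$$

For fixed $D$, a random $D$-regular pairing is simple with probability bounded away from zero (Bollobás, 1980). A uniform simple $D$-regular graph has second adjacency eigenvalue at most $2\sqrt{D-1}+1$ with probability tending to one (Friedman, 2008). Condition every graph on heads to be simple and, with weights $1/D$, to have spectral gap at least $1/2$. The failure event for layer $i$ involves only one of these graphs, so its probability remains $O_D(N^{-2})$. A union bound over the $4H$ layers gives (6).

Now let $f$ be a function on $A$. Let $f_i$ be its mean on the heads of layer $i$, and let $\mathcal E^{(i)}$ be its quadratic energy on the edges of $A$ meeting that layer. The gap on heads and the edges inside cells give $\sum_{x\text{ in layer }i}(f(x)-f_i)^2\le C\mathcal E^{(i)}$. Summing over the edges between consecutive layers then gives

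$$N_i(f_i-f_{i-1})^2\le C(\mathcal E^{(i)}+\mathcal E^{(i-1)}).$$

For $0<i\le H$,

$$\sqrt{N_i}\,|f_i-f_0|\le\sum_{j=1}^i(1+\alpha)^{-(i-j)/2}\sqrt{N_j}\,|f_j-f_{j-1}|.$$

Apply Young's convolution inequality, and argue in the same way for negative $i$. This yields $\sum_{x\in A}(f(x)-f_0)^2\le C\alpha^{-2}\mathcal E_2(f)$, with $C$ absolute. The class $B$ is treated identically. □

This proves part 1 of Theorem 4.2.

### B.2 Drift and label measures

For a cell $\{x,x'\}$, consider the system

$$d_x\psi(a)+\psi(a-a')=I,\qquad d_{x'}\psi(a')+\psi(a'-a)=I'.\tag{7}$$

Its left side is the gradient of a strictly convex, superlinear function. So the solution exists, is unique, and depends continuously on $(I,I')$. Any pair satisfying (7) with "$\le$" lies below the solution, since a positive maximum of their difference would contradict the equation at that vertex.

For $(I,I')=(1,0)$, write $R(x,x)=a^r$ and $R(x,x')=(a')^r$. Solving (7) gives

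$$R(x,x')=\frac1{\beta d_x+d_{x'}},\qquad R(x,x)=\beta R(x,x'),\qquad\beta=(1+d_{x'}^{1/r})^r.$$

In particular, $d_xR(x,x)+d_{x'}R(x,x')=1$. We can therefore define a *random step* from $x$. It chooses an arc $z\to y$, with $z$ in the cell of $x$, with probability $R(x,z)/D$, and moves to $y$.

Put $q=2(2s_++s_-)/(3-2s_+-s_-)\in(0,1)$. Give the tails of layer $i$ height $i$, and its heads height $i+1-q$. If all layers had equal size, the mean change of height in a random step would be

$$-(1-2s_+)q+s_++s_+(1-q)=\omega\quad\text{from a tail},$$

$$-s_-+\tfrac12(1-s_-)q=\omega\quad\text{from a head}.$$

The actual probabilities differ by factors $1+O(\alpha)$. The implied constant is absolute, because $\beta$ increases and $\beta/d_{x'}$ decreases with $d_{x'}$.

Define the *position*

$$\xi(x)=\operatorname{sgn}(\omega)\,\mathrm{height}(x)/H\in\mathbb R/4\mathbb Z.$$

An edge or a random step changes $H\xi$ by at most $1$. A random step changes it by $|\omega|+O(\alpha)$ on average. Up to errors of $1/H$, the class $A$ occupies $[-1,1]$, the class $B$ occupies $[1,3]$, and the cut edges lie at $\pm1$.

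Let $A^*=\{|\xi|\le1/200\}$ and $B^*=\{|\xi-2|\le1/200\}$. They miss only a polynomially small fraction of $V$. From now on, $\mu=e^{-tL}\mu_0$ and $\nu=e^{-tL}\nu_0$ are as in Theorem 4.2. Every statement below has a symmetric version, obtained by replacing $(u,\mu,\nu,A,\xi)$ with $(-u,\nu,\mu,B,\xi-2)$.

**Lemma B.2.** *If $c_p$ is small, there is a set $Q\subset\{|\xi|\le1/100\}$ with $\mu\ge N^{-1/200}$ on $Q$ and $\mu(V\setminus Q)\le2e^{-\alpha H}$.*

*Proof.* Choose $c_p$ so that $t\le H/3000$ and $n^{c_p}\le N^{1/1000}$. The walk generated by $-L$ jumps at rate at most $4$. So it makes more than $H/200$ jumps by time $t$ with probability at most $e^{7t-H/200}\le e^{-\alpha H}$.

At most $N^{1/1000}(4D)^{H/200}\le N^{1/375}$ vertices lie within $H/200$ steps of the support of $\mu_0$. Let $Q$ consist of those with $\mu\ge N^{-1/200}$. The others have total mass at most $N^{-1/500}\le e^{-\alpha H}$. □

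### B.3 The location of large potentials

Define the *clock* $\tau(s)=2\log(1/s)/\log N$. Dividing $s$ by $D$ advances the clock by $\Delta=2\log D/\log N$, and

$$H\Delta=|\omega|+O(1/H).$$

This matches the mean displacement of a random step. We now show that, as a consequence, the value of a large potential essentially determines its position.

Fix a smooth $\chi:\mathbb R/4\mathbb Z\to[0,1]$ that vanishes on $[-1/50,1/50]$ and equals $1$ outside $[-1/25,1/25]$. Set $F(\xi,0)=0$ and

$$F(\xi,s)=s\exp\Big(\alpha H\big[\chi(\xi-\tau(s))-\tau(s)/8\big]\Big).$$

Changing $\xi$ by $O(1/H)$ changes $F$ by a factor bounded by an absolute constant. For large $D$,

$$\frac{\partial\log F}{\partial\log s}=1+O(1/\log D)\in[1/2,2].\tag{8}$$

On $Q$, we have $F(\xi(x),\mu(x))\le\mu(x)$. Elsewhere, $F(\xi(x),\mu(x))\le e^{\alpha H}\mu(x)$. So Lemma B.2 gives

$$\sum_xF(\xi(x),\mu(x))\le3.\tag{9}$$

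**Lemma B.3.** *Suppose $|\{u>\theta\}|\le c_DN$. Put $a=(u-\theta)_+$ and $v=a^r$. Then $\sum_xF(\xi(x),v(x))\le C_p$.*

*Proof.* Monotonicity of $\psi$ gives $L_pa\le\mu$. For a cell $K$, put

$$v_K=\max_Kv,\qquad W(K)=\sum_{z\in K}\sum_{z\to y}F\big(\xi(y),v(z)/D\big),\qquad Z=\sum_KW(K).$$

Call a cell with $v_K>0$ *regular* if:

- (i) at most one arc into $K$ starts at a vertex with $v>D^{1/2}v_K$;
- (ii) at most $D^{1/4}$ arcs into $K$ start at vertices with $v>D^{-1/16}v_K$;
- (iii) $\mu\le D^{-1/4}v_K$ on $K$.

*Regular cells.* If the arc in (i) exists, call it $y_0\to x$ and put $I=v(y_0)/D$. Otherwise put $I=0$.

Let $y\to z$ be an arc into $K$. If $v(y)\le D^{-1/16}v_K$, then $\psi(a(z)-a(y))\ge v(z)-o_D(1)v_K$. For every other arc we use $\psi(a(z)-a(y))\ge-v(y)$. Apart from $y_0\to x$, these other arcs contribute at least $-D^{-1/4}v_K$ to $L_pa(z)$. Writing $z'$ for the other vertex of $K$, we obtain

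$$d_zv(z)+\psi(a(z)-a(z'))\le I\,\mathbf 1_{z=x}+o_D(1)\,v_K\qquad(z\in K).$$

Adding the two inequalities shows that $v_K\le2I$. In particular, the arc $y_0\to x$ exists. Comparison, homogeneity and continuity for (7) now give

$$v(z)\le(1+o_D(1))\,R(x,z)\,I\qquad(z\in K).$$

Let $y$ be a random step from $x$. Put $Y=H(\xi(y)-\xi(x)-\Delta)$ and $\xi_*=\xi(x)-\tau(I)$. By (8),

$$\frac{W(K)}{F(\xi(x),I)}\le(1+o_D(1))\,e^{-\alpha H\Delta/8}\;\mathbb E\exp\Big(\alpha H\big[\chi(\xi_*+Y/H)-\chi(\xi_*)\big]\Big).$$

The exponent inside the expectation is $\alpha\chi'(\xi_*)Y+O(1/H)$. Also $|Y|\le2$ and $\mathbb EY=O(\alpha)+O(1/H)$. So the expectation is at most $1+C\alpha^2+O(1/H)$, with $C$ absolute. Since $|\omega|\ge C_1\alpha$, choosing $C_1$, then $D$, then $H$ large gives

$$W(K)\le(1-\alpha^2)F(\xi(x),I).$$

The quantity $F(\xi(x),I)$ is the term of $Z$ belonging to the arc $y_0\to x$. Distinct cells have distinct incoming arcs. Hence regular cells contribute at most $(1-\alpha^2)Z$.

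*Irregular cells.* Let $\xi_i$ be the position of the tails of layer $i$, and put $F_i(s)=DF(\xi_i,s/D)$. Each vertex has between $D$ and $3D$ outgoing arcs. So, with absolute constants,

$$W(K)\le CF_i(v_K)\ \text{ for }K\text{ in layer }i,\qquad\sum_i\sum_{z\in U_i}F_i(v(z))\le CZ.$$

Let $s>0$. By (6), the number of cells in layer $i$ that violate (i) and have $v_K>s$ is at most $6\,|\{z\in U_i:v(z)>D^{1/2}s\}|$. Integrating against $dF_i(s)$ and using (8), we get

$$\sum_{K\text{ violating (i)}}F_i(v_K)\le6\sum_{z\in U_i}F_i(D^{-1/2}v(z))\le6D^{-1/4}\sum_{z\in U_i}F_i(v(z)).$$

In the same way,

$$\sum_{K\text{ violating (ii)}}F_i(v_K)\le\frac6{D^{1/4}-1}\sum_{z\in U_i}F_i(D^{1/16}v(z))\le CD^{-1/8}\sum_{z\in U_i}F_i(v(z)).$$

If (iii) fails at $x\in K$, then $W(K)\le CD\,F(\xi(x),\mu(x))$. Combining these bounds with (9),

$$Z\le(1-\alpha^2+CD^{-1/8})Z+CD.$$

For large $D$, this gives $Z\le C_p$. By (8), $\sum_xF(\xi(x),v(x))\le CDZ$. □

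### B.4 Proof of Theorem 4.2

It remains to prove part 2. Constants may now depend on $p$. Let $m_A,m_B$ be medians of $u$ on the two classes. Let $m$ be the function equal to $m_A$ on $A$ and to $m_B$ on $B$.

*Step 1: the background scale.* Put $g=|m_A-m_B|$, and let $\tilde u$ be $u$ clipped between the two medians. By Lemma A.1, $\mathcal E_p(\tilde u)+\|\tilde u-m\|_p^p\le Cg$. On each cut edge,

$$g\le|m(x)-\tilde u(x)|+|\tilde u(x)-\tilde u(y)|+|\tilde u(y)-m(y)|.$$

Hence $\kappa g^p\le Cg$, that is, $g\le CN^{-1/r}$.

Normalize so that $m_A=0$. By Lemma A.1, we have $|u|\le C$. By the same lemma, we can choose $\theta=C_2N^{-1/r}$, with a constant $C_2\ge1$, such that

$$|m_B|\le\theta/2,\qquad|\{|u|>\theta\}|\le c_DN.$$

Call $x$ *quiet* if $|u(x)|<2\theta$. Every other vertex has a clock $\tau_x=\tau(|u(x)|^r)\in[-o(1),2]$. Such a vertex is *on schedule* if one of the following holds, with distances measured in $\mathbb R/4\mathbb Z$:

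- $u(x)>0$ and $\xi(x)$ is within $1/20$ of $\tau_x$;
- $u(x)<0$ and $\xi(x)$ is within $1/20$ of $2+\tau_x$.

Otherwise it is *stray*.

At a positive stray vertex, $v=(u-\theta)^r$ is comparable to $u^r$, and $F(\xi,v)\ge e^{\alpha H/2}v$. So Lemma B.3 and its symmetric version give

$$\sum_{x\text{ stray}}|u(x)|^r=o(1).\tag{10}$$

Call a set of edges *negligible* if the sum of $|J|$ over it is $o(1)$. The *dominant* end of an edge is an end with the larger value of $|u|$. By (10), the edges with a stray dominant end are negligible.

*Step 2: a concentrated unit current crosses each neck.* Let

$$P=\{u>N^{-3/(4r)}\},\qquad\Gamma=\{-0.3\le\xi\le1.3\}.$$

Thus $P$ consists of the positive vertices with clock below $3/2$. By the symmetric version of Lemma B.2, $\nu(\Gamma)=o(1)$.

A negative vertex that is on schedule with clock below $3/2$ has position in $[1.94,3.55]$. Therefore every negative vertex with clock below $3/2$ that lies in or next to $\Gamma$ is stray. This has the following consequence.

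$(*)$ *If $y\in\Gamma\setminus P$ and $\sum_{y'}J(y,y')_+\ge I\ge N^{-0.7}$, then $y$ has a stray neighbor $y'$ with $|u(y')|^r\ge I/5$.*

Indeed, some neighbor satisfies $u(y)-u(y')\ge(I/4)^{1/r}$, whereas $u(y)\le N^{-3/(4r)}=o(I^{1/r})$.

We claim that the edges inside $\Gamma$ with exactly one end in $P$ are negligible. Let $x\in P$ and $y\notin P$ be the ends of such an edge. If $y$ is dominant, then it is negative with clock below $3/2$, and hence stray. So we may assume that $x$ is dominant and on schedule. Then $\tau_x\le1.35$, which gives $J(x,y)\ge cN^{-0.675}$.

The outflow from $y$ is at least $J(x,y)-\nu(y)$. Hence either $J(x,y)\le2\nu(y)$, or $(*)$ gives a stray neighbor $y'$ of $y$ with $J(x,y)\le10|u(y')|^r$. Degrees are bounded, so the claim follows from (10).

Similarly, each $x\in Q\setminus P$ satisfies $\mu(x)\le2\nu(x)$, or has a stray neighbor $y'$ with $\mu(x)\le10|u(y')|^r$. So $\mu(Q\setminus P)=o(1)$. Consequently the set

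$$S=\{x\in A\cap P:\ \xi(x)\ge-1/4\}$$

has net outflow $b(S)=1+o(1)$.

The edges from $S$ to $V\setminus P$ are negligible by the claim. Every other edge leaving $S$ has both ends in $P$, and either lies near position $-1/4$ or is a cut edge near position $1$. Near $-1/4$, all vertices of $P$ are stray, so edges of the first kind are negligible. Therefore the cut edges near position $1$ with both ends in $P$ carry a net current $1+o(1)$ from $A$ to $B$.

*Step 3: a diffuse unit current returns.* In the zone $\{|\xi-1|\le1/4\}$, every vertex on schedule belongs to $P$. If an edge there has no end in $P$, then either both ends are quiet or its dominant end is stray. So, apart from a negligible set, each edge in this zone has both ends in $P$ or both ends quiet.

The symmetric statements hold at position $3$. There the concentrated current of $-u$ runs from $B$ to $A$. So that of $u$ again runs from $A$ to $B$, with size $1+o(1)$.

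The total net current from $A$ to $B$ is $b(A)=1+o(1)$. Let $E_0$ be the set of cut edges with two quiet ends, and let $\Phi$ be the net current from $A$ to $B$ through $E_0$. We have shown that

$$\Phi=-1+o(1).\tag{11}$$

*Step 4: the medians are reversed.* Let $h$ be a $10$-Lipschitz function of position with values in $[0,1]$. Choose it equal to $1$ within $1/10$ of $\pm1$, and equal to $0$ at distance at least $1/5$ from $\pm1$. Apply (2) to

$$f=h\,(u-m)\,\mathbf 1_{\text{quiet}}.$$

We have $|f|\le3\theta$. So $\langle f,b\rangle=o(\theta)$, by Lemma B.2 and its symmetric version. By Step 3, the edges with exactly one quiet end also contribute $o(\theta)$. Edges with no quiet end contribute nothing.

On an edge with two quiet ends,

$$f(x)-f(y)=h(x)\big[u(x)-u(y)-m(x)+m(y)\big]+(h(x)-h(y))(u(y)-m(y)).$$

Let $\hat u$ be $u$ clipped to $[-2\theta,2\theta]$. By Hölder's inequality and Lemma A.1, the last term contributes in absolute value at most

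$$\frac CH\,\mathcal E_p(\hat u)^{r/p}\,\|\hat u-m\|_p\le\frac{C\theta}H.$$

Inside a class, the first term contributes a nonnegative amount. On the cut, $h=1$. Hence

$$(m_A-m_B)\,\Phi\ \ge\sum_{\{x,y\}\in E_0}w_{xy}|u(x)-u(y)|^p-o(\theta)\ \ge\ |\Phi|^{p/r}\kappa^{-1/r}-o(\theta),$$

where the second inequality is Hölder's. Since $\kappa\asymp N$, (11) yields

$$m_B-m_A\ge cN^{-1/r}.$$

Take $s=(m_A+m_B)/2$. By Lemma A.1, all but $O(N)$ vertices of $A$ satisfy $u<s$, and all but $O(N)$ vertices of $B$ satisfy $u>s$. Since $N/n$ is polynomially small in $n$, decreasing $c_p$ completes the proof. □
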